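# A Short Analysis of Hit-and-Run on a Box for Uniform Sampling from General Regions

Claude

*Autonomous unpublished manuscript*

Hit-and-run samples a bounded open region in $\mathbb{R}^d$ by moving along random lines, and each move can be implemented by rejection from an enclosing box. Kiatsupaibul, Smith and Zabinsky proved that the expected number of sampling points has a bound linear in the diameter $R$ of the box. For a uniform start on a finite union of convex bodies, each containing a ball of radius $r$, they obtained the explicit bound $KdR/(2r)$ per iteration. Here $K$ is the sum of the volumes of the bodies divided by the volume of their union. We give a simpler proof with the same constant. It compares the whole region with a thin shell around it, and its only geometric tools are Fubini's theorem, the scaling of volume and the definition of convexity.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Probabilistic algorithms (including Monte Carlo)*

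General Terms: Algorithms, Theory

Additional Key Words and Phrases: Markov chain Monte Carlo, hit-and-run, rejection sampling, union of convex bodies

## 1. INTRODUCTION

Hit-and-run [Smith 1984; Bélisle et al. 1993] is a Markov chain for sampling uniformly from a bounded open set $S\subset\mathbb{R}^d$. Each iteration draws a random line through the current point and moves to a uniform point of the part of that line lying in $S$. On convex bodies the chain mixes rapidly [Lovász 1999; Lovász and Vempala 2006].

If $S$ is accessible only through a membership test, the move can be made by sampling along the line inside an enclosing box until a point of $S$ is found. Kiatsupaibul et al. [2011] analyzed the cost of this step. Their Theorem 3.4 gives a bound linear in the diameter of the box. Their Corollary 3.5 makes the bound explicit for a uniform start on a finite union of convex bodies, and nearly all of their analysis goes into this explicit form. They express the mean reciprocal chord length through the volume of a projection, and estimate that volume using spherical coordinates and inscribed triangles. They then treat unions by conditioning on disjoint pieces.

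Their estimate for one body also follows from classical convex geometry. One can use the section–projection inequality of Rogers and Shephard [1958]. Alternatively, one can combine Cauchy's formula for the volume of a projection with a bound on surface area [Schneider 2014]. Either route shortens the argument by quoting results that contain its difficulty.

In this article we prove the theorem and its explicit form from first principles, using two observations about the shell of points outside $S$ and within distance $h$ of it.

1. Every line that meets $S$ spends length at least $2h$ in the shell.
2. If a convex body contains a ball of radius $r$, then its $h$-neighborhood fits in its dilate by the factor $1+h/r$.

Both observations have classical origins. The first is a finite-$h$ form of the fact that surface area is at least twice the volume of any projection. The second is the usual way to bound the ratio of surface area to volume by $d/r$, a bound used in sampling by Belkin et al. [2013], among others. The closest recent work is that of Vempala and Wibisono [2026], who use the volume growth of neighborhoods, including those of unions, to bound the number of rejections in a different sampler. Our contribution is to apply the two observations directly to the cost of hit-and-run, on the whole union and before taking any limit. The projection estimate, surface area and the decomposition of the union then become unnecessary.

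## 2. HIT-AND-RUN WITH A BOX

Let $S\subset\mathbb{R}^d$ be nonempty, bounded and open, and let $B\supset S$ be a box of diameter $R$. Write $\lambda_d$ for volume, $\lambda$ for length on a line, and $D$ for the open unit ball centered at the origin. Let $\nu$ be any probability distribution on the sphere $\partial D$.

**Algorithm 2.1** (Hit-and-run on a box). *Start from $X_0\in S$. For $n=0,1,2,\ldots$, do the following.*

*Step 1. Draw $\Theta_n$ from $\nu$, independently of the past. Let $L_n$ be the line through $X_n$ in direction $\Theta_n$.*

*Step 2. Draw independent uniform points of $B\cap L_n$ until one lies in $S$. Call that point $X_{n+1}$.*

The accepted point is uniform on $S\cap L_n$. Hence the law of the process $(X_n,\Theta_n)$ does not depend on $B$.

Let $C_n$ be the number of points drawn in iteration $n$. Let $N_\epsilon$ be a fixed number of iterations that brings the chain within $\epsilon$ of the uniform distribution from every starting point. It can be chosen from $S$, $\nu$ and $\epsilon$ alone. Following Kiatsupaibul et al. [2011], we measure complexity by

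$$ET_\epsilon=\sum_{n=0}^{N_\epsilon-1}\mathbb{E}[C_n]. \tag{1}$$

No mixing property is used below, so the results hold with any fixed number of iterations in place of $N_\epsilon$.

For $x\in S$ and $\theta\in\partial D$, define the chord length

$$\ell(x,\theta)=\lambda\{t\in\mathbb{R}:x+t\theta\in S\}.$$

It is positive because $S$ is open. The chord need not be connected. If $L$ is a line parallel to $\theta$ that meets $S$, then $\ell(\cdot,\theta)$ is constant on $S\cap L$ and equals $\lambda(S\cap L)$. Therefore

$$\int_{S\cap L}\frac{d\lambda(x)}{\ell(x,\theta)}=1. \tag{2}$$

We recall why the uniform distribution is stationary. Fix $\theta$ and a Borel set $A\subset S$. From $x\in S\cap L$, the chain enters $A$ with probability $\lambda(A\cap L)/\ell(x,\theta)$. By (2), this probability integrates over $S\cap L$ to $\lambda(A\cap L)$. By Fubini's theorem, it integrates over $S$ to $\lambda_d(A)$. Thus, if $X_0$ is uniform on $S$, so is every $X_n$. In that case $\mathbb{E}[C_n]$ does not depend on $n$, and we denote it by $EC$.

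## 3. ANALYSIS OF THE COMPLEXITY

We first separate the size of the box from the geometry of $S$. This step is that of Kiatsupaibul et al. [2011], and we include its proof. The simplification is in Section 3.2.

### 3.1 Bound on $\mathbb{E}[C_n]$

**Proposition 3.1.** *For any initial distribution and any $n\ge0$,*

$$\mathbb{E}[C_n]\le R\cdot\mathbb{E}\left[\frac{1}{\ell(X_n,\Theta_n)}\right].$$

*Proof.* Given $X_n$ and $\Theta_n$, the variable $C_n$ is geometric with mean $\lambda(B\cap L_n)/\ell(X_n,\Theta_n)$. The numerator is at most $R$. Take expectations. □

### 3.2 Bound on $EC$ for a Union of Convex Bodies

For $h>0$, define the shell

$$G_h=(S+hD)\setminus S.$$

It consists of the points outside $S$ at distance less than $h$ from $S$. The following lemma needs no convexity.

**Lemma 3.2.** *If $X_n$ is uniform on $S$, then for every $h>0$,*

$$\mathbb{E}\left[\frac{1}{\ell(X_n,\Theta_n)}\right]\le\frac{\lambda_d(G_h)}{2h\,\lambda_d(S)}.$$

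*Proof.* Fix $\theta$, and let $L$ be a line parallel to $\theta$ that meets $S$. The two open intervals of length $h$ just before $\inf(S\cap L)$ and just after $\sup(S\cap L)$ lie in $G_h$. So by (2),

$$2h\int_{S\cap L}\frac{d\lambda(x)}{\ell(x,\theta)}=2h\le\lambda(G_h\cap L).$$

For a line that misses $S$, the integral is zero. Integrating over all lines parallel to $\theta$ gives

$$2h\int_S\frac{d\lambda_d(x)}{\ell(x,\theta)}\le\lambda_d(G_h).$$

Divide by $2h\,\lambda_d(S)$ and average over $\Theta_n$, which is independent of $X_n$. □

**Proposition 3.3.** *Let $S=S_1\cup\cdots\cup S_m$, where each $S_i$ is convex and contains an open ball of radius $r>0$. Put $K=\sum_{i=1}^m\lambda_d(S_i)/\lambda_d(S)$. If $X_0$ is uniform on $S$, then*

$$EC\le K\,\frac{dR}{2r}.$$

*Proof.* Fix $i$ and place the origin at the center of the ball in $S_i$. For $x\in S_i$ and $u\in D$, convexity gives

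$$x+hu=\Big(1+\frac hr\Big)\Big(\frac{r}{r+h}\,x+\frac{h}{r+h}\,ru\Big)\in\Big(1+\frac hr\Big)S_i. \tag{3}$$

So passing from $S_i$ to $S_i+hD$ adds volume at most $\big((1+h/r)^d-1\big)\lambda_d(S_i)$. The added sets $(S_i+hD)\setminus S_i$ together cover $G_h$. Hence, by Proposition 3.1 and Lemma 3.2,

$$EC\le\frac{R}{2h}\,\frac{\lambda_d(G_h)}{\lambda_d(S)}\le\frac{KR}{2}\cdot\frac{(1+h/r)^d-1}{h}.$$

As $h\to0$, the last fraction tends to $d/r$. □

### 3.3 Bound on the Total Complexity

**Theorem 3.4** [Kiatsupaibul et al. 2011]. *For any nonempty bounded open $S$, any enclosing box $B$ of diameter $R$ and any initial distribution, Algorithm 2.1 satisfies*

$$ET_\epsilon\le R\sum_{n=0}^{N_\epsilon-1}\mathbb{E}\left[\frac{1}{\ell(X_n,\Theta_n)}\right],$$

*and the sum does not depend on $B$.*

*Proof.* Insert Proposition 3.1 in (1). Neither $N_\epsilon$ nor the law of $(X_n,\Theta_n)$ depends on $B$. □

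**Corollary 3.5** [Kiatsupaibul et al. 2011]. *Suppose also that $S$ is a finite union of convex bodies $S_i$, each containing a ball of radius $r$, and that $X_0$ is uniform on $S$. Then*

$$ET_\epsilon\le N_\epsilon K\,\frac{dR}{2r},$$

*where $K=\sum_i\lambda_d(S_i)/\lambda_d(S)$ and $N_\epsilon$ do not depend on $B$.*

*Proof.* Every term of (1) equals $EC$. Apply Proposition 3.3. □

## 4. A STUDY OF THE BOUND

The proof is now complete, and nothing in this section is needed for it.

Table I compares the argument with the routes described in Section 1. Each of those routes bounds the volume of a projection for one convex body, and then passes to the union. The shell is the same set for all directions and all bodies, and the dimension enters only through the scaling of volume in (3).

**Table I.** What each route to Corollary 3.5 needs beyond Proposition 3.1 and Fubini's theorem

| Route | Geometric input | Treatment of a union |
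|---|---|---|
| Kiatsupaibul et al. | Spherical coordinates, inscribed triangles and a radial integral, with $d=2$ treated apart | Disjoint pieces and conditioning |
| Rogers–Shephard | The section–projection inequality, proved by symmetrization or by integrating over scaled projections | Body by body |
| Surface area | Surface measure, Cauchy's formula and the bound $d/r$ on surface area over volume | Body by body |
| Section 3.2 | Two intervals on a line and the convex combination (3) | One covering of the shell |

The argument also applies to other regions, again from a uniform start. In (3), convexity is used only for segments with one end in the ball. Proposition 3.3 therefore holds when each $S_i$ is open and star-shaped with respect to every point of its ball.

Similarly, suppose that $S$ satisfies the volume growth inequality of Vempala and Wibisono [2026],

$$\lambda_d(S+hD)\le\alpha(1+\beta h)^d\lambda_d(S)\qquad\text{for all }h>0,$$

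with $\alpha\ge1$ and $\beta>0$. Proposition 3.1 and Lemma 3.2, with $h=1/(\beta d)$, then give

$$EC\le\tfrac12(e\alpha-1)\beta dR.$$

Finally, the constant in Proposition 3.3 cannot be lowered if it is to hold for all direction distributions. For $d\ge2$ and $\rho\ge1$, take

$$S=\{(s,y)\in\mathbb{R}\times\mathbb{R}^{d-1}:|s|+\|y\|/\rho<1\},\qquad B=[-\rho^2,\rho^2]\times[-\rho,\rho]^{d-1}.$$

Here $K=1$, and $S$ contains a ball of radius $r=(1+\rho^{-2})^{-1/2}$. If $\omega$ is the $(d-1)$-dimensional volume of the base $\{\|y\|<\rho\}$, then $\lambda_d(S)=2\omega/d$. Let $\nu$ be concentrated at the first coordinate vector $e_1$. By (2),

$$EC=2\rho^2\,\frac{\omega}{\lambda_d(S)}=d\rho^2.$$

Since $R/(2\rho^2)\to1$ and $r\to1$ as $\rho\to\infty$, the ratio of $EC$ to $dR/(2r)$ tends to one.

Distributions with continuous positive densities come arbitrarily close to this ratio. Indeed, chord lengths through an interior point of a bounded convex set vary continuously with the direction. By Fatou's lemma, the mean cost in direction $\theta$ is lower semicontinuous in $\theta$. Hence $\liminf EC\ge d\rho^2$ as $\nu$ converges weakly to the point mass at $e_1$.

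The original statement of Corollary 3.5 calls $R$ the radius of the box, although its proof uses the diameter. This example shows that the diameter is the correct reading.

## 5. CONCLUSION

From a uniform start, the expected cost of an iteration of hit-and-run on a box is at most $R/(2h)$ times the relative volume of the shell of width $h$. For a finite union of convex bodies that each contain a ball of radius $r$, a dilation bounds that volume. Letting $h$ tend to zero gives the bound of Kiatsupaibul, Smith and Zabinsky with its original constant.
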